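# A deterministic uniqueness criterion for the crystallographic phase retrieval problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** X-ray crystallography leads to the problem of recovering a $K$-sparse real signal on a periodic grid of $N$ points from its Fourier magnitude. Bendory and Edidin conjectured that a generic signal with a large enough difference set is determined, up to sign, shift and reflection, when $K/N\le 1/2$. We prove a deterministic criterion, valid at every density below $1/2$ and on every grid with at least two even sides. It covers each support that is not nearly a union of cosets and satisfies a mild parity condition. For such a support, every ambiguity of a generic signal is linear, and uniqueness among all $K$-sparse signals is equivalent to a connectivity property of an explicit graph on $2N$ vertices. On the remaining grids, including the one-dimensional ones, the same property suffices once one non-real Fourier coefficient is known. We also prove the generic transversality conjecture of Bendory and Edidin for every length.

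## 1. Introduction

### 1.1. Problem formulation

Let $A$ be a finite abelian group of order $N$. We observe the Fourier magnitude $|\hat x|$ of a signal $x\in\mathbb R^A$ with at most $K$ non-zero entries, whose positions are unknown. Sign change, shifts $s\mapsto s+a$ and reflections $s\mapsto b-s$ preserve both the data and the sparsity. They generate the group of *intrinsic symmetries*, and two signals in one orbit are *equivalent*.

For $S\subseteq A$ with $|S|=K$, let $L_S$ be the space of real signals supported in $S$. We say that $S$ has *generic uniqueness* if, for all $x\in L_S$ outside a proper algebraic subset, every $K$-sparse real $y$ with $|\hat y|=|\hat x|$ is equivalent to $x$. The support of $y$ is arbitrary.

The main conjecture of Bendory and Edidin [3, Conjectures 4.7 and E.1] predicts generic uniqueness whenever $|S-S|>K$, with differences counted up to sign. Our goal is to decide the question for a prescribed support.

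### 1.2. X-ray crystallography

Sampling the unit cell of a crystal gives a group $A=\mathbb Z_{\ell_1}\times\dots\times\mathbb Z_{\ell_M}$ with $M=2$ or $3$. The atoms cluster into molecules, so a guarantee should not depend on a random model for their positions.

The dimension helps us through the real characters, at which a Fourier coefficient is known up to sign. A grid with two even sides has at least four real characters, and our argument needs three.

### 1.3. Notation

We write the character group $\hat A$ additively and set $\hat x(\chi)=\sum_a x[a]\overline{\chi(a)}$. A character is *real* if $\chi=-\chi$, and $E\subseteq\hat A$ is *symmetric* if $E=-E$.

The cosets of $2A=\{2a:a\in A\}$ are the *parity classes*. We put $n=|2A|$, $\nu=N/n$ and $\rho=K/N$. The number $\nu$ also counts the real characters and the solutions of $2a=0$. A grid with $j$ even sides has $\nu=2^j$. Angle brackets denote linear span, and $P_S$ is the orthogonal projection onto $L_S$.

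## 2. Contribution and perspective

Our theorem applies to the following supports.

**Definition 2.1.** A set $S$ with $3\le K<N/2$ is *spread* if:

- **(S1)** every parity class contains more than $\nu$ points of $S$ and more than $\nu$ points outside $S$;
- **(S2)** whenever $W\ne\emptyset,A$ is a union of cosets of a subgroup $H\neq0$, and $W\subseteq S$ or $W\supseteq S$, we have $\big||W|-K\big|\ge2|H|$.

For $S,T\subseteq A$, let $\mathcal G(S,T)$ be the bipartite graph on two copies of $A$, called *difference vertices* and *sum vertices*, in which
$$t-s\ \text{ is joined to }\ t+s\qquad\text{whenever }1_S(s)\ne1_T(t).$$
Both ends of an edge lie in the same parity class. The isolated vertices of $\mathcal G(S,S)$ correspond to the shifts and reflections that preserve $S$.

**Definition 2.2.** The set $S$ is *linked* if, in each parity class, the non-isolated vertices of $\mathcal G(S,S)$ form a connected graph.

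A *linear ambiguity from $S$ to $T$* is an orthogonal map $\Phi$ of $\mathbb R^A$ with $\Phi L_S=L_T$ and
$$\widehat{\Phi x}(\chi)=c_\chi\,\hat x(\epsilon_\chi\chi),\qquad |c_\chi|=1,\quad \epsilon_\chi=\epsilon_{-\chi}=\pm1,$$
where $c_\chi$ and $\epsilon_\chi$ do not depend on $x$.

**Theorem 2.3.** *Suppose that $\nu\ge4$ and that $S$ is spread.*

*(a) For generic $x\in L_S$, every $K$-sparse $y$ with $|\hat y|=|\hat x|$ is the image of $x$ under a linear ambiguity.*

*(b) $S$ has generic uniqueness if and only if it is linked. If it is not linked, a generic $x\in L_S$ has a non-equivalent solution in $L_S$.*

For the other groups, one more measurement is enough.

**Theorem 2.4.** *Let $A$ be any finite abelian group, let $S$ be spread and linked, and let $\chi_0$ be any non-real character. For generic $x\in L_S$, every $K$-sparse $y$ with $|\hat y|=|\hat x|$ and $\hat y(\chi_0)=\pm\hat x(\chi_0)$ is equivalent to $x$.*

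The graph has at most $2KN$ edges, and an $M$-dimensional grid has at most $N^M$ subgroups. In fixed dimension, both conditions can therefore be checked in polynomial time. The test in [3] enumerates the competing supports and computes a Gröbner basis for each.

The hypotheses are close to optimal in two respects. The data consist of $(N+\nu)/2$ numbers, so for fixed $\nu$ the density $1/2$ cannot be raised, while spread and linked sets exist at every smaller density (Appendix B). Also, generic uniqueness fails whenever fewer than $(|H|-\nu)/2$ points complete $S$ to a union of $H$-cosets (Proposition 4.3).

Finally, Theorem 5.1 proves the second conjecture of [3], on generic transversality.

The following cases are not settled here.

- **Few real characters.** When $\nu\le2$, and in particular for $A=\mathbb Z_N$, our uniqueness theorem needs the additional coefficient.
- **Borderline supports.** We do not classify supports that violate (S1) or (S2), or that have $K\geq N/2$.
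- **Other signals.** Theorems 2.3 and 2.4 concern generic real values and exact data.

## 3. Prior art

For the aperiodic problem, generic uniqueness is classical in dimension at least two [10], and sparse one-dimensional signals are treated in [11, 13]. These results use data in which differences do not wrap around the cell.

For the periodic problem, Bendory and Edidin [3] verified their conjectures in small cases. Edidin and Suresh [6] reached sparsity $N/2$ for signals that are sparse in a generic basis, and [2] treats generic semi-algebraic priors. Neither result covers the standard basis.

In the standard basis, Ghosh and Rigollet [7] obtained local uniqueness for collision-free signals and for random symmetric signals of sparsity $O(N/\log^5N)$. Zhang and Zhang [16] proved generic local stability on random supports of size $N^{1-\varepsilon}$, and global stability for non-negative signals at sparsity of order $\sqrt N$, both within a known support. Theorem 2.3 is global, does not assume that the support is known, and reaches every density below $1/2$.

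Several of our tools have precedents. Comparing the tangent spaces at two solutions comes from rigidity theory [4, 8]. Lemma 4.4(i) is a case of Lovász's formula for the Dilworth truncation (see [12]). Appendix A adapts Hamidoune's method of atoms [9]. Section 4.4 uses the expander mixing argument [1] and the level-set principle for Schur rings [15]. Proposition 4.3 is an infinitesimal use of Rosenblatt's spectral units [14]. We prove the versions that we need.

## 4. Uniqueness for generic signals

If a generic signal has a second solution, then locally that solution is a smooth function of the signal. We differentiate this function twice and show, by counting dimensions, that it is linear. We then classify the linear maps that occur.

### 4.1. Preliminaries

For $E\subseteq\hat A$, let $r(E)$ be the rank of the matrix $(\chi(s))_{\chi\in E,\,s\in S}$. The function $r$ is submodular and translation invariant, and $r(\hat A)=K$. If $E$ is symmetric, then $\{v\in L_S:\hat v|_E=0\}$ has real codimension $r(E)$.

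The following is proved in Appendix A.

**Proposition 4.1.** *Let $S$ be spread.*

*(i) If $|E|\le3$, then $r(E)=|E|$.*

*(ii) If $\hat A=G_0\sqcup F_1\sqcup\dots\sqcup F_j$ with $|G_0|\ge3$, all $|F_i|\ge2$, and $r(G_0)<K$, then*
$$r(G_0)+\sum_{i=1}^j\big(r(F_i)-1\big)\ge K+2 .$$

A finite family of non-zero vectors is *connected* if it cannot be split into two non-empty subfamilies whose spans meet only in $0$. Every such family splits into connected *components*, whose spans form a direct sum.

**Lemma 4.2.** *Let $q_e=\beta_e\beta'_e$, $e\in F$, be a connected family of quadratic forms on a real vector space $V$, each a product of two linear forms. Then*
$$\dim\langle\beta_e,\beta_e':e\in F\rangle\le\dim\langle q_e:e\in F\rangle+1 .$$

*Proof.* The inequality holds for a single element. Suppose it holds for a non-empty $F'\subsetneq F$. We extend it to a larger set.

By connectedness, there is a minimal $C\subseteq F\setminus F'$ such that $\langle q_e:e\in C\rangle$ meets $\langle q_e:e\in F'\rangle$ non-trivially. By minimality, the $q_e$ with $e\in C$ are independent, and the intersection is spanned by one form $Q=\sum_{e\in C}\lambda_eq_e$ with all $\lambda_e\ne0$. Adding $C$ thus raises the right side by $|C|-1$.

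Define $\Lambda:V\to\mathbb R^{2|C|}$ by $\Lambda=(\beta_e,\beta'_e)_{e\in C}$. The non-degenerate form $\sum\lambda_e\xi_e\xi'_e$ pulls back to $Q$. Let $V_0$ be the common kernel of the linear forms indexed by $F'$. It lies in the radical of $Q$, so $\Lambda V_0$ is orthogonal to $\Lambda V$, and
$$\dim\Lambda V_0+\dim\Lambda V\le2|C|.$$
Since $Q\ne0$, the inclusion $\Lambda V_0\subset\Lambda V$ is strict. Hence $\dim\Lambda V_0\le|C|-1$, and this dimension is the increase of the left side. ∎

### 4.2. An impossibility result

**Proposition 4.3.** *If $|S+H|-K<(|H|-\nu)/2$ for some subgroup $H$, then a generic $x\in L_S$ shares its Fourier magnitude with infinitely many signals in $L_S$.*

*Proof.* The real odd functions $h$ supported in $H$ form a space of dimension at least $(|H|-\nu)/2$. If $\hat x$ has no zeros, the map $h\mapsto h*x$ embeds this space in $L_{S+H}$, so some non-zero $h*x$ lies in $L_S$. Since $\hat h$ is purely imaginary, the differential of $x\mapsto|\hat x|^2$ annihilates $h*x$. The constant rank theorem gives generic fibers of positive dimension. ∎

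For example, let $|H|>\nu+2$, take four $H$-cosets whose twelve non-zero differences are distinct, and delete one point. Then $K<N/2$ and $|S-S|\ge6|H|>K$, yet uniqueness fails. So the difference-set condition of [3] cannot replace (S2).

### 4.3. Every ambiguity is linear

Let $S$ be spread. Fix a symmetric set $Z\subseteq\hat A$ that contains the real characters and has $|Z|\ge3$. We say that $y$ *matches* $x$ if $|\hat y|=|\hat x|$ and $\hat y(\chi)=\pm\hat x(\chi)$ for each $\chi\in Z$.

For Theorem 2.3, $Z$ is the set of real characters, and the second requirement is automatic. For Theorem 2.4 we add $\pm\chi_0$.

For $x\in L_S$ with $\hat x$ nowhere zero, define real linear forms on $L_S$ by
$$m_\chi(v)+i\,p_\chi(v)=\hat v(\chi)/\hat x(\chi).$$
They are the differentials of the log-magnitude and of the phase. We have $m_{-\chi}=m_\chi$ and $p_{-\chi}=-p_\chi$. By Proposition 4.1(i), $p_\chi\ne0$ for non-real $\chi$. Differentiating in $x$ along $w$ gives
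$$\begin{aligned}\partial_wm_\chi(v)&=p_\chi(v)p_\chi(w)-m_\chi(v)m_\chi(w),\\ \partial_wp_\chi(v)&=-m_\chi(v)p_\chi(w)-p_\chi(v)m_\chi(w).\end{aligned}\tag{4.1}$$

Let $\pi(F)$ be the rank of $\{p_\chi\}_{\chi\in F}$. For $G\supseteq Z$, let $\mu(G)$ be the rank of $\{m_\chi\}_{\chi\in G}\cup\{p_\chi\}_{\chi\in Z}$. We work on the dense open set $\Omega\subseteq L_S$ where $\hat x$ has no zeros and all these ranks are maximal.

If a smooth matrix $J(x)$ has locally constant rank, then
$$v\in\ker J\quad\Longrightarrow\quad(\partial_wJ)v\in\operatorname{im}J.\tag{4.2}$$
To see this, extend $v$ to a smooth section of the kernel and differentiate $Jv=0$.

**Lemma 4.4.** *(i) Every symmetric $F\subseteq\hat A\setminus Z$ has a partition into non-empty symmetric sets $F_i$ with $\pi(F)=\sum_i(r(F_i)-1)$.*

*(ii) Every symmetric $G\supseteq Z$ has a partition into non-empty symmetric sets $G_0\supseteq Z$ and $F_1,\dots,F_j$, $j\ge0$, with $\mu(G)\ge r(G_0)+\sum_i(r(F_i)-1)$.*

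*(iii) $\mu(\hat A)=K$.*

*Proof.* (i) Let the $F_i$ be the components of $\{p_\chi\}_{\chi\in F}$. They are symmetric, and their ranks add. Put $J=(p_\chi)_{\chi\in F_i}$ and take $v\in\ker J$.

By (4.1) and (4.2), entrywise multiplication by $(m_\chi(v))_{\chi\in F_i}$ preserves $\operatorname{im}J$. So $\operatorname{im}J$ splits as a direct sum over the level sets of this vector, and connectedness forces the vector to be constant. Thus $v\in\ker J$ exactly when $\hat v|_{F_i}$ is a real multiple of $\hat x|_{F_i}$. This gives $\pi(F_i)=r(F_i)-1$.

(ii) We use induction on $|G|$. Let $J$ be the matrix defining $\mu(G)$. If every $v\in\ker J$ has $\hat v|_G=0$, then $\mu(G)=r(G)$ and we take $G_0=G$.

Otherwise, choose $v\in\ker J$ for which $F=\{\chi\in G:p_\chi(v)\ne0\}$ is non-empty. This set is symmetric and disjoint from $Z$. By (4.1), the vector $(\partial_wJ)v$ has the entry $p_\chi(v)p_\chi(w)$ in row $m_\chi$ for $\chi\in F$, and zeros elsewhere. As $w$ varies, these vectors form a subspace of $\operatorname{im}J$ of dimension $\pi(F)$. Hence
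$$\mu(G)\ge\pi(F)+\mu(G\setminus F).$$
Apply (i) and the induction hypothesis.

(iii) If $\mu(\hat A)<K$, the partition in (ii) contradicts Proposition 4.1(ii). ∎

The next proposition is the main step.

**Proposition 4.5.** *Let $|T|=K$. Let $\phi$ be a $C^2$ map from a non-empty open subset of $L_S$ to $L_T$ such that $\phi(x)$ always matches $x$. Then $\phi$ agrees with a linear ambiguity on some non-empty open set.*

*Proof.* Restrict $\phi$ to a ball in $\Omega$, so that the signs on $Z$ are constant. Fix $x$ in the ball, put $y=\phi(x)$, and define real linear forms on $L_S$ by
$$m'_\chi(v)+i\,p'_\chi(v)=\widehat{d\phi(v)}(\chi)/\hat y(\chi).$$
Differentiating the matching conditions gives $m'_\chi=m_\chi$ for all $\chi$, and $p'_\chi=p_\chi$ on $Z$. By Lemma 4.4(iii), $d\phi$ is injective, hence bijective. We may therefore define the quadratic map
$$B(v)=(d\phi)^{-1}d^2\phi(v,v)\in L_S .$$

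Along the line $x+tv$, the second derivatives of $\log\hat x(\chi)$ and $\log\hat y(\chi)$ at $t=0$ are, respectively,
$$-(m_\chi+ip_\chi)(v)^2\qquad\text{and}\qquad(m_\chi+ip'_\chi)(B(v))-(m_\chi+ip'_\chi)(v)^2 .$$
Their real parts agree, and on $Z$ so do their imaginary parts. Therefore
$$m_\chi\circ B=q_\chi:=(p_\chi-p'_\chi)(p_\chi+p'_\chi)\quad(\chi\in\hat A),\qquad p_\chi\circ B=0\quad(\chi\in Z).\tag{4.3}$$

Suppose that some $q_\chi$ is non-zero. Let $F$ be a component of the family of non-zero $q_\chi$, and put $G=\hat A\setminus F$. Both sets are symmetric, and $Z\subseteq G$.

By (4.3) and Lemma 4.4(iii), the linear map $\ell\mapsto\ell\circ B$ sends $L_S^*$ onto
$$\langle q_\chi:\chi\in F\rangle\oplus\langle q_\chi:\chi\in G\rangle .$$
Its projection to the first summand is surjective and annihilates the forms that define $\mu(G)$. Thus
$$1\le\dim\langle q_\chi:\chi\in F\rangle\le K-\mu(G).$$
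By Lemma 4.2, the same dimension is at least $\pi(F)-1$. Hence $\mu(G)<K$ and $\mu(G)+\pi(F)\le K+1$.

Applying Lemma 4.4 to $F$ and $G$ now gives a partition of $\hat A$ with $r(G_0)<K$ and $r(G_0)+\sum(r(F_i)-1)\le K+1$. This contradicts Proposition 4.1(ii).

So $p'_\chi=\epsilon_\chi p_\chi$ with $\epsilon_\chi=\pm1$ at every point of the ball. For real $\chi$ we take $\epsilon_\chi=1$. For non-real $\chi$ the sign is constant, since $p_\chi\neq0$. Thus $d\log\hat y(\chi)=d\log\hat x(\epsilon_\chi\chi)$, and integration gives $\hat y(\chi)=c_\chi\hat x(\epsilon_\chi\chi)$ with $|c_\chi|=1$. This formula defines an orthogonal map that sends $L_S$ into, hence onto, $L_T$. ∎

**Corollary 4.6.** *For generic $x\in L_S$, every $K$-sparse signal matching $x$ is the image of $x$ under a linear ambiguity.*

*Proof.* Fix $T$ with $|T|=K$. The pairs $(x,y)\in L_S\times L_T$ that violate the conclusion form a semi-algebraic set. A semi-algebraic set has a semi-algebraic section over its projection, and a semi-algebraic map on an open set is $C^2$ on a dense open subset [5, Chapters 6 and 7].

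If the projection to $L_S$ had an interior point, such a section would contradict Proposition 4.5. So the projection lies in a proper algebraic subset. There are finitely many $T$. ∎

This proves Theorem 2.3(a).

### 4.4. Recovering the support and the signal

For $f,g\in\mathbb R^A$, define the matrix
$$\Psi_{f,g}[t,s]=f(t-s)-g(t+s).$$
It acts in the Fourier domain by $\hat x\mapsto\hat f\hat x-\hat g\overline{\hat x}$. These matrices form the span of the shifts and reflections, an algebra that is closed under transposition and contains all linear ambiguities. We have $\Psi_{f,g}=0$ exactly when $f=g$ is constant on each parity class.

Let $\mathcal H(S,T)$ consist of those $\Psi=\Psi_{f,g}$ with $\Psi P_S=P_T\Psi$. Regard $f$ as a function on the difference vertices and $g$ as one on the sum vertices. By the definition of the graph,
$$\Psi_{f,g}\in\mathcal H(S,T)\iff(f,g)\text{ is constant on the components of }\mathcal G(S,T).\tag{4.4}$$
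So $\dim\mathcal H(S,T)$ is the number of components minus $\nu$.

By (S2), a spread set is preserved by no non-zero shift, and hence by at most one reflection $R$. It is linked exactly when $\mathcal H(S,S)$ is spanned by $I$ and, if it exists, $R$.

**Lemma 4.7.** *Let $S$ be spread and let $\Phi$ be a linear ambiguity from $S$ to $T$. Let $A_1$ and $B_1$ be the difference and sum vertices of a non-empty union of components of $\mathcal G(S,T)$ within one parity class. Assume $k=|A_1|+|B_1|\le n$, and put $\Psi=\Psi_{1_{A_1},1_{B_1}}$.*

*(i) If $\Psi$ is a multiple of $\Phi$, then $k=1$.*

*(ii) If $S=-S$, the map $\Phi$ commutes with $R:s\mapsto-s$, and $\Psi$ is a multiple of $\Phi(I-R)$, then $k=2$.*

*Proof.* Let $z>0$ be the operator norm of $\Psi$. Note that $\Psi$ multiplies constant vectors by $|A_1|-|B_1|$.

In case (i), $\big||A_1|-|B_1|\big|=z$ and every column has squared norm $w=z^2$. In case (ii), $|A_1|=|B_1|$, the $\nu$ columns with $2s=0$ vanish, and the others have squared norm $w=z^2/2$. The squares of all entries of $\Psi$ sum to $Nk-2\nu|A_1||B_1|$. In both cases this gives
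$$2n(k-w)=k^2-z^2.\tag{4.5}$$

Choose a parity class $Y$ with $|S\cap Y|<n/2$. The matrix $\Psi$ permutes the parity classes. Let $Y'$ be the class with $\Psi L_Y\subseteq L_{Y'}$. Put $U=S\cap Y$ and $U'=T\cap Y'$, and in case (ii) remove the fixed points of $R$ from both. By (S1), $U\ne\emptyset$.

In case (i), $\Psi$ maps $L_U$ bijectively onto $L_{U'}$. In case (ii), the same holds for the odd functions in these spaces. So $|U|=|U'|=\delta n$ with $0<\delta<1/2$. Each column indexed by $U$ has $w$ non-zero entries, all in $U'$, and so $w<n/2$.

Consider $\Psi^+[t,s]=1_{A_1}(t-s)+1_{B_1}(t+s)$ on $Y'\times Y$. Its row and column sums equal $k$. A mean-zero vector in $L_Y$ has zero Fourier coefficients at the real characters. At any other character, the two maps $\zeta\mapsto\hat f\zeta\pm\hat g\bar\zeta$ have the same norm. Hence $\Psi^+$ has norm at most $z$ on mean-zero vectors. Splitting the indicators of $U$ and $Y'\setminus U'$ into constant and mean-zero parts, we obtain
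$$\sum_{s\in U}\ \sum_{t\in Y'\setminus U'}\Psi^+[t,s]\ \ge\ |U|(1-\delta)(k-z).$$
Each inner sum is at most $k-w$. Thus $k\ge w$, so $k\ge z$ by (4.5), and $(1-\delta)(k-z)\le k-w$.

If $k>z$, then (4.5) gives $k+z\ge2n(1-\delta)>n$, so $0\le n-k<z$. But (4.5) also gives
$$(n-k)^2=z^2+n(n-2w)>z^2 .$$
Therefore $k=z=w$, which yields both claims. ∎

**Proposition 4.8.** *If $S$ is spread and linked, every linear ambiguity $\Phi$ from $S$ to any set $T$ is an intrinsic symmetry.*

*Proof.* Since $\Phi$ is orthogonal, $\mathcal H(S,T)=\Phi\,\mathcal H(S,S)$.

*Case 1: no reflection with a fixed point preserves $S$.* As $\mathcal H(S,T)\ne0$, some parity class of $\mathcal G(S,T)$ is disconnected. Choose a component in it with at most $n$ vertices. Its matrix is $\Psi=\Phi(uI+vR)$, where $v=0$ if $S$ has no reflection.

The matrix $\Psi^{\mathsf T}\Psi=(u^2+v^2)I+2uvR$ preserves every parity class, whereas a reflection without fixed points preserves none. So $uv=0$. Lemma 4.7(i), applied to $\Phi$ or $\Phi R$, shows that the component is a single vertex. Hence $\Psi$ is a shift or the negative of a reflection, and $\Phi$ is an intrinsic symmetry.

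*Case 2: a reflection $R$ with a fixed point preserves $S$.* Shift $S$ so that $R$ is $s\mapsto-s$.

We first arrange that $\Phi$ commutes with $R$. The map $R'=\Phi R\Phi^{\mathsf T}$ acts by $\hat y(\chi)\mapsto c_\chi^2\,\hat y(-\chi)$, so $R'=\Psi_{0,g}$ for some $g$. It lies in $\mathcal H(T,T)$. By (4.4), each $b$ with $g(b)\ne0$ is an isolated vertex and so gives a reflection of $T$. Since $\dim\mathcal H(T,T)=2$, there is only one such $b$. As $R'$ fixes constants and has the same trace as $R$, it is a reflection with a fixed point. After shifting $T$, we have $R'=R$.

Next consider odd functions. We have $\Phi(I-R)=\Psi_{h,h}$ for some $h$, which is non-constant on some parity class. Let $C$ be a smallest non-empty level set of $h$ in that class. By (4.4), $\Psi=\Psi_{1_C,1_C}$ lies in $\mathcal H(S,T)$. Since $\Psi R=-\Psi$, it is a multiple of $\Phi(I-R)$. Lemma 4.7(ii) gives $|C|=1$, so $\Phi$ acts on odd functions as a signed shift. Composing with an intrinsic symmetry, we may assume that $\Phi$ fixes all odd functions. It then preserves the even ones.

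Finally, $\Phi(I+R)=\Psi_{f,-f}$, where $f=\Phi\delta_0$ is an even unit vector. Squaring in (4.4) shows that $\Psi_{f^2,f^2}\in\mathcal H(S,T)$. As above, this matrix is a multiple of $\Phi(I-R)=I-R$. So $f^2$ is constant on $Y\setminus\{0\}$ for each parity class $Y$.

Row $0$ of $\Psi_{f,-f}$ is $2f$, and it is supported either in $S$ or in its complement. By (S1), $f$ therefore vanishes somewhere on each $Y\setminus\{0\}$. Hence $f=\pm\delta_0$, and $\Phi$ is $I$ or $-R$. ∎

Corollary 4.6 and Proposition 4.8 prove Theorem 2.4 and the sufficiency in Theorem 2.3(b).

*Proof of necessity in Theorem 2.3(b).* The algebra $\mathcal H(S,S)$ contains $I$ and is closed under transposition, so it is spanned by its orthogonal elements. Indeed, a symmetric element is a combination of $I$ and the maps $2\Pi-I$, with $\Pi$ a spectral projection, and a skew element $\Psi$ is the derivative of $e^{t\Psi}$ at $0$.

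If $S$ is not linked, the algebra thus contains an orthogonal $\Phi$ that is not an intrinsic symmetry. It preserves $L_S$ and each space $\langle\operatorname{Re}\chi,\operatorname{Im}\chi\rangle$, so it preserves Fourier magnitudes.

By Proposition 4.1(i), a matrix $\Psi_{f,g}$ that vanishes on $L_S$ is zero. Hence $\{x\in L_S:\Phi x=dx\}$ is a proper subspace for each intrinsic symmetry $d$. Outside these finitely many subspaces, $\Phi x$ is not equivalent to $x$. ∎

## 5. Group-theoretic considerations

Let $A=\mathbb Z_N$, and let $\mathbb G$ be the group of unimodular Fourier multipliers $g=(g_j)$. For real signals we require $g_{-j}=g_j^{-1}$. The signals with the Fourier magnitude of $x$ form the orbit $\mathbb Gx$. The next statement is Conjecture 5.4 of [3].

**Theorem 5.1.** *Let $K<N/2$ for real signals, or $K\le N/2$ for complex signals. For generic $g$ in each connected component of $\mathbb G$, we have $gL_S\cap L_T=\{0\}$ for all $K$-element sets $S,T$. In particular, if $x\ne0$ is $K$-sparse, then $gx$ is not $K$-sparse for almost every $g$.*

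*Proof.* Fix $S$, $T$ and a component. The condition $\dim(gL_S+L_T)=2K$ says that some minor is non-zero. The minors are Laurent polynomials in the free coordinates of $g$. So it suffices to complexify the spaces and satisfy the condition at one point with non-zero complex coordinates.

Put $g_1=\dots=g_K=\tau$ and set the other free coordinates to $1$. By the Vandermonde determinant, any $K$ consecutive Fourier coefficients are coordinates on $L_S$, and likewise on $L_T$. Hence, as $\tau\to\infty$, the space $gL_S$ tends to the space $V$ of signals with spectrum in $\{1,\dots,K\}$.

A vector in $V\cap L_T$ has $N-K\ge K$ consecutive zero coefficients, so it is zero. Trivial intersection is an open condition, and therefore holds for large $\tau$. ∎

## Appendix A. Proof of Proposition 4.1

**Part (i).** After a translation, a dependence among three characters reads $c_0+c_1\chi(s)+c_2\psi(s)=0$ on $S$.

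If a coefficient is zero, $S$ lies in one coset of a proper subgroup $H$. Otherwise $(\chi(s),\psi(s))$ takes at most two values, because two circles with distinct centers meet in at most two points. Then $S$ lies in two cosets of $H=\ker\chi\cap\ker\psi$, which has index at least $3$.

In both cases $S+H\ne A$ and $|S+H|\le2|H|$, and $H\ne0$ since $K\ge3$. This contradicts (S2).

**Part (ii).** We compare $r$ with the line through $(2,2)$ and $(N-2,K)$. Put
$$\theta=\frac{K-2}{N-4},\qquad e(E)=r(E)-2-\theta(|E|-2).$$
Then $0<\theta<\rho<1/2$, and $e$ is submodular and translation invariant.

Call $X\subseteq\hat A$ *primitive* if $2\le|X|\le N/2$ and every translate of $X$ either equals $X$ or meets it in at most one point.

*Step 1. A primitive $X$ has $e(X)\ge0$ and $e(X^c)\ge0$. If $|X|\ge3$, then $e(X^c)>0$.*

If $r(X)=|X|$, then $e(X)\ge0$. If $r(X^c)=K$, then $e(X^c)=\theta(|X|-2)$. We use both observations below.

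Suppose first that $X$ has a non-trivial stabilizer. A translate that meets $X$ then meets it in at least two points, so $X$ is a coset. We may assume that $X$ is the annihilator of a subgroup $H\ne0$. With $W$ the union of the $H$-cosets contained in $S$,
$$r(X)=|S+H|/|H|,\qquad r(X^c)=K-|W|/|H| .$$
If $S+H=A$, then $r(X)=|X|$. Otherwise (S2) gives $r(X)\ge\rho|X|+2$, so $e(X)>0$. If $W=\emptyset$, then $r(X^c)=K$. Otherwise (S2) gives $|W|/|H|\le\rho|X|-2$. Since $(\rho-\theta)N=2-4\theta$, we get
$$e(X^c)\ge2-2\theta-(\rho-\theta)|X|\ge1 .$$

Suppose next that the stabilizer is trivial, so that the non-zero differences of $X$ are distinct. The Gram matrix
$$\Gamma=\Big(\frac1N\sum_{s\in S}\chi(s)\overline{\psi(s)}\Big)_{\chi,\psi\in X}$$
has rank $r=r(X)$ and diagonal entries $\rho$. By Parseval's identity,
$$\|\Gamma-\rho I\|_F^2\le\rho(1-\rho).\tag{A.1}$$

If $r(X^c)<K$, some non-zero function supported in $S$ has spectrum in $X$, and $\Gamma$ has the eigenvalue $1$. This contradicts (A.1), because $\rho<1/2$. So $r(X^c)=K$.

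Now put $\ell=|X|$ and suppose $e(X)<0$. By part (i), $\ell>r\ge3$. Also $1/\rho<(\ell-2)/(r-2)$. The inequality $(\operatorname{tr}\Gamma)^2\le r\operatorname{tr}\Gamma^2$ and (A.1) give
$$\ell^2\le r\Big(\ell-1+\frac1\rho\Big)<r\Big(\ell-1+\frac{\ell-2}{r-2}\Big).$$
This rearranges to $(\ell-r)\big(\ell-\frac r{r-2}\big)<0$, which is impossible.

*Step 2. If $2\le|E|\le N-2$, then $e(E)\ge0$.*

Among the minimizers of $e$ in this range, choose $E$ with $\min(|E|,|E^c|)$ least. Let $X$ be the smaller of $E$ and $E^c$.

Suppose a translate $X'\ne X$ has $|X\cap X'|\ge2$, and let $E'$ be the corresponding translate of $E$. Then $|X\cup X'|\le N-2$, so $E\cap E'$ and $E\cup E'$ lie in the range. By submodularity both are minimizers. One of them is $X\cap X'$ or its complement, contrary to the choice of $E$. So $X$ is primitive, and Step 1 applies.

*Step 3. If $3\le|E|\le N-3$, then $\kappa(E):=e(E)+e(E^c)>0$.*

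The function $\kappa$ is submodular and invariant under complements. It is non-negative in the range of Step 2. Let $X$ be a smallest counterexample, so $|X|\le N/2$. Since $e(X)=0$, the number $\theta(|X|-2)$ is a positive integer, and so $|X|\ge5$.

Suppose a translate $X'\ne X$ has $|X\cap X'|\ge2$. Submodularity gives $\kappa(X\cap X')=0$, so $|X\cap X'|=2$ by minimality. Submodularity for $X$ and $(X')^c$ then gives $\kappa(X\setminus X')=0$. As $3\le|X\setminus X'|<|X|$, this contradicts minimality. So $X$ is primitive, and Step 1 gives $\kappa(X)>0$, a contradiction.

*Step 4.* In the given partition $j\ge1$, since $r(G_0)<K$. So all parts lie in the range of Step 2. By the definition of $e$,
$$r(G_0)+\sum_i(r(F_i)-1)=K+1+(j-1)(1-2\theta)+e(G_0)+\sum_ie(F_i).$$
If $j\ge2$, the right side exceeds $K+1$. If $j=1$, then $|G_0|\le N-3$, because sets of size $N-2$ have rank $K$ by Step 2. Step 3 then shows that the right side again exceeds $K+1$. The left side is an integer, so it is at least $K+2$. ∎

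## Appendix B. Spread and linked sets of every density

Let $\omega$ be the maximum of $|S\cap dS|/K$ over all reflections and non-zero shifts $d$, and let $\xi=\max_{\chi\ne0}|\hat1_S(\chi)|/K$.

**Proposition B.1.** *If $K>2\nu^2$, $\xi\le1/(12\nu)$ and $2\omega+\xi<1$, then $S$ is spread and linked.*

*Proof.* Averaging over reflections gives $\rho\le\omega<1/2$. For a coset $Y$ of a subgroup $H$, Fourier inversion gives
$$\big||S\cap Y|-\rho|H|\big|\le\xi K.\tag{B.1}$$
Taking $H=2A$ proves (S1).

Let $H\ne0$ have index $\ell$, and let $S$ meet $j$ of its cosets. By Cauchy–Schwarz, the definition of $\omega$, and Parseval's identity,
$$\frac{K^2}j\le\sum_Y|S\cap Y|^2\le\min\Big\{\frac{K(|H|+1)}2,\ K^2\Big(\frac1\ell+\xi^2\Big)\Big\}.$$
If $|H|\le K/6$, this gives $|S+H|\ge4K/3\ge K+2|H|$. A union of cosets inside $S$ has size at most $\omega K\le K-2|H|$.

If $|H|>K/6$, then $S$ contains no coset, by (B.1). A violation of (S2) would require $j<\ell$ and $j<K/|H|+2<8$. That gives $\xi^2\ge\frac1j-\frac1{j+1}\ge\frac1{56}$, which is false. So $S$ is spread.

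Suppose $S$ is not linked. Then some component with an edge has $\alpha n$ difference vertices $A_1$ and $\beta n$ sum vertices $B_1$, with $\alpha+\beta\le1$. Put $z=\sqrt{\alpha\beta}\in(0,1/2]$.

For each $a\in A_1$, at least $(1-\omega)K$ points $s\in S$ have $s+a\notin S$, and hence $a+2s\in B_1$. A non-trivial character $\psi$ of $2A$ gives the non-trivial character $s\mapsto\psi(2s)$ of $A$. Fourier expansion on $2A$, together with $(1-\alpha)(1-\beta)\le(1-z)^2$, therefore bounds the number of pairs $(a,s)\in A_1\times S$ with $a+2s\in B_1$ by $Kn\big(z^2+\xi z(1-z)\big)$.

This number is at least $(1-\omega)Kn\alpha$. Counting from $B_1$ with reflections shows that it is also at least $(1-\omega)Kn\beta$. Hence $1-\omega\le z+\xi(1-z)\le(1+\xi)/2$, contrary to $2\omega+\xi<1$. ∎

Fix $\nu$ and $p\in(0,1/2)$, and include each point in $S$ independently with probability $p$. By the bounded differences inequality and a union bound, the $O(N)$ quantities $K$, $|S\cap dS|$ and $\hat1_S(\chi)$ all lie within $O(\sqrt{N\log N})$ of their means with probability tending to one. So $\omega\to p$ and $\xi\to0$, and Proposition B.1 applies.
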